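# APPROXIMATE FRITZ JOHN POINTS OF STATE CONSTRAINED OPTIMAL CONTROL PROBLEMS IN $O(\varepsilon^{-2})$ STEPS OF A BARRIER METHOD OF CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds the total number of steps of a barrier function method of centers for nonconvex optimal control problems with control constraints and a continuum of state constraints. Suppose that the data have locally Lipschitz derivatives, the trajectories are uniformly bounded, and the control set is compact, convex and equipped with a self-concordant barrier. Then a modification of the method of Polak, Yang and Mayne satisfies the Fritz John conditions to within $\varepsilon$ after $O(\varepsilon^{-2})$ steps. Until its feasibility phase ends, these are the conditions for least constraint violation. Each step solves one linear-quadratic problem without inequality constraints, and integration is assumed exact. Neither a constraint qualification nor a feasible starting point is needed. For an arbitrary compact control set the same bound holds for Pontryagin's principle, with convex subproblems which retain only the control constraint. No deterministic method has a dimension-independent bound of smaller order on its number of cost evaluations.

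## 1. Introduction

Algorithms for the optimal control problem

$$\min_{u\in G}\{f^0(u)\mid \phi^j(u,t)\le 0,\ t\in[0,1],\ j=1,\dots,q\},\tag{1.1}$$

where $G$ is the set of controls with values in a compact set $U$, tend to pay for the state constraints in one of two ways. Methods which linearize (1.1) have direction finding problems that are themselves state constrained. Barrier methods have simple direction finding problems, but ill-conditioning makes their steps hard to count. We show that a suitable barrier method needs no more steps, in order of magnitude, than are needed in the worst case without state constraints.

Our starting point is the phase I - phase II method of centers of Polak, Yang and Mayne [Pol.1], whose barrier is the time integral of the reciprocal slack. Their main result, Theorem 3.2, states that, under constraint qualifications, any accumulation point in $G$ is feasible and is a zero of an optimality function $\theta$. Such points need not exist, and neither outer nor inner iterations are counted. Their experiments, with a Gauss-Newton inner solver from [Pol.2], showed no harm from ill-conditioning.

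The other results in this area fall into three groups. The first concerns asymptotic convergence. Convergence to relaxed extremals is treated in [War.2, Chr.1]. Malisani [Mal.1] obtains subsequential convergence of logarithmic barrier stationary points, assuming a constraint qualification and a convexity condition on the Hamiltonian. Path-following in function space is analyzed in [Wei.1, Sch.1].

The second group concerns finitely many constraints. Bounds of order $\varepsilon^{-2}$ are given in [Car.2, Li.1] for methods with minimax or nonsmooth subproblems, which for (1.1) would contain the whole continuum of constraints. Among barrier methods, the $O(\varepsilon^{-7/4})$ bound of [Hin.1] uses second derivatives and measures complementarity one constraint at a time. The bounds of [Dvu.1] are for convex feasible sets and grow with the barrier parameter.

The third group counts steps in the presence of a continuum of constraints. Kruse and Ulbrich [Kru.1] do so for smoothed versions of problems with a linear elliptic state equation. In [Mel.1], $O(\varepsilon^{-4})$ outer iterations are obtained for constraints which are concave in their index, under a Łojasiewicz condition. Closest to the present paper is the work of Azmi and De Marchi [Azm.1] on integral barriers for nonconvex problems in Hilbert space. It covers partial differential equations and uses cheaper, proximal gradient steps. However, it needs a strictly feasible start, and its total complexity bounds rest on assumptions about the barrier path and the inner iterates.

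We know of no earlier $O(\varepsilon^{-2})$ bound for (1.1) with subproblems free of state constraints. We prove one from assumptions on the data alone. We keep the barrier of [Pol.1], but we change the rule for moving the levels, separate the two phases, and prescribe the inner step. The key is Lemma 2.2: along directions which are Lipschitz in time, this barrier behaves like a self-concordant function. Hence every Gauss-Newton step reduces it by a fixed amount, however close the trajectory is to the boundary. Moving the levels increases it by only $O(\varepsilon^{-2})$ in total.

Several ingredients are classical: the method of centers and its fractional level updates [Hua.1, Ren.1], self-concordance [Nes.1], Riccati steps for barrier problems [Hau.1], and progressive mesh refinement [Kle.1].

Section 2 presents a conceptual algorithm for arbitrary compact $U$. Section 3 contains the main results, for an algorithm with one Riccati recursion per step. Section 4 treats two special cases, and Section 5 gives the lower bound. As in the analysis of [Pol.1], differential equations, integrals and maxima over time are taken to be evaluated exactly.

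## 2. A Conceptual Method of Centers

Let $G$ be the set of measurable $u:[0,1]\to U\subset\mathbb R^m$, and let $x^u$ solve

$$\dot x(t)=h(x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n.\tag{2.1}$$

The cost is $f^0(u)\triangleq g^0(x^u(1))$. Each of $g^1,\dots,g^q$, $q\ge1$, defines either an end-point constraint or a state space constraint. Let

$$\Omega\triangleq\{0,\dots,q\}\times[0,1],\qquad \Omega_1\triangleq\{1,\dots,q\}\times[0,1].$$

For $\omega=(j,t)$, set $\tau(\omega)=t$ if $j$ labels a state space constraint, and $\tau(\omega)=1$ otherwise. Let $\phi(u,\omega)\triangleq g^j(x^u(\tau(\omega)))$, $\psi(u)\triangleq\max_{\Omega_1}\phi(u,\cdot)$ and $\psi(u)_+\triangleq\max\{0,\psi(u)\}$. The problem is

$$\mathbf P:\quad\min\{f^0(u)\mid\psi(u)\le0,\ u\in G\}.\tag{2.2}$$

**Assumption 2.1.**

(i) The set $U$ is nonempty and compact.

(ii) The functions $g^j$ have locally Lipschitz gradients.

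(iii) The functions $h$ and $h_x$ are continuous on $\mathbb R^n\times U$, and $h_x(\cdot,v)$ is locally Lipschitz, uniformly in $v\in U$.

(iv) All the trajectories $x^u$, $u\in G$, exist on $[0,1]$ and lie in one closed ball $X$. □

Let $K\ge1$ bound, on $X\times U$, the quantities $\|h\|$, $\|h_x\|$, $|g^j|$, $\|\nabla g^j\|$ and the Lipschitz constants in $x$ of $h_x$ and $\nabla g^j$. The letter $C$ denotes constants which depend only on $K$. The algorithms do not use $K$.

Let $\overline G$ be the set of relaxed controls, i.e., measurable maps $\sigma$ from $[0,1]$ to the probability measures on $U$, with the weak* topology of $L^1([0,1],C(U))^*$. We write $h(x,\sigma(t))$ for $\int_Uh(x,v)\sigma(t)(dv)$, and similarly for $h_x$, and we extend the above notation to $\overline G$. Let $\Phi^\sigma$ be the transition matrix of $h_x(x^\sigma(t),\sigma(t))$. We use the following standard facts [War.1]: $\overline G$ is convex, compact and metrizable; $G$ is dense in $\overline G$; and $x^\sigma$, $\Phi^\sigma$ depend continuously on $\sigma$ in the uniform norm.

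A *multiplier* is an element $\mu$ of the weak* compact set $M$ of probability measures on $\Omega$. Its cost component is $\mu^0\triangleq\mu(\{0\}\times[0,1])$. The *costate* of $(\sigma,\mu)$ is

$$\lambda(t)\triangleq\int_{\{\omega\,:\,\tau(\omega)\ge t\}}\Phi^\sigma(\tau(\omega),t)^T\nabla g^j(x^\sigma(\tau(\omega)))\,\mu(d\omega).\tag{2.3}$$

Let $a(\sigma,\omega)\triangleq\psi(\sigma)_+-\phi(\sigma,\omega)$ on $\Omega_1$, and $a(\sigma,\omega)\triangleq2\psi(\sigma)_+$ for $j=0$. We define the *Pontryagin residual* by

$$R(\sigma,\mu)\triangleq\int_\Omega a\,d\mu+\int_0^1\!\!\int_U\Gamma(x^\sigma(t),\lambda(t),v)\,\sigma(t)(dv)\,dt,\tag{2.4a}$$

$$\Gamma(x,\lambda,v)\triangleq\max_{w\in U}\langle\lambda,h(x,v)-h(x,w)\rangle.\tag{2.4b}$$

Both terms in (2.4a) are nonnegative. If $\psi(\sigma)\le0$, then $R=0$ is Pontryagin's principle in Fritz John form, with complementary slackness. If $\psi(\sigma)>0$, then $R=0$ forces $\mu^0=0$ and is Pontryagin's principle for the minimization of $\psi$.

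For $\sigma,\sigma'\in\overline G$ and $x=x^\sigma$, let $y$ solve

$$\dot y=h_x(x,\sigma)y+h(x,\sigma')-h(x,\sigma),\qquad y(0)=0,$$

and let $D_\sigma(\sigma')(\omega)\triangleq\langle\nabla g^j(x(\tau(\omega))),y(\tau(\omega))\rangle$. A function on $\Omega$ or $\Omega_1$ will be called *$L$-Lipschitz* if it is so in $t$ for each $j$.

**Lemma 2.1.** (a) There is an $L\ge2K+1$, depending only on $K$, such that $\phi(\sigma,\cdot)$ and $D_\sigma(\sigma')$ are $L$-Lipschitz and, for $\gamma\in[0,1]$,

$$|\phi(\sigma+\gamma(\sigma'-\sigma),\cdot)-\phi(\sigma,\cdot)-\gamma D_\sigma(\sigma')|\le L\gamma^2.\tag{2.5}$$

(b) The second term of (2.4a) equals $\max_{\sigma'\in\overline G}\{-\int_\Omega D_\sigma(\sigma')\,d\mu\}$.

(c) $R$ is continuous on $\overline G\times M$. This remains true if $\Gamma$ is replaced by any continuous function.

**Proof.** (a) By Gronwall's inequality, $\dot x$, $y$ and $\dot y$ are bounded by $C$, which gives the Lipschitz bounds. The trajectory $x_\gamma$ of $\sigma+\gamma(\sigma'-\sigma)$ satisfies $\|x_\gamma-x\|_\infty\le C\gamma$. Hence $\xi=x_\gamma-x-\gamma y$ satisfies $\|\dot\xi\|\le K\|\xi\|+C\gamma^2$, and so $\|\xi\|_\infty\le C\gamma^2$. Expanding $g^j$ gives (2.5).

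(b) By variation of constants and Fubini's theorem,

$$\int_\Omega D_\sigma(\sigma')\,d\mu=\int_0^1\langle\lambda,h(x,\sigma')-h(x,\sigma)\rangle\,dt.$$

A measurable pointwise minimizer of $\langle\lambda(t),h(x(t),\cdot)\rangle$ attains the maximum.

(c) Let $(\sigma_i,\mu_i)\to(\sigma,\mu)$. Since $a(\sigma_i,\cdot)\to a(\sigma,\cdot)$ uniformly, the first term converges. The integrands in (2.3) converge uniformly, and for all but countably many $t$ the domain of integration has $\mu$-null boundary. Hence $\lambda_i\to\lambda$ almost everywhere and boundedly. Therefore $\Gamma(x^{\sigma_i}(t),\lambda_i(t),\cdot)$ converges in $L^1([0,1],C(U))$, and the second term converges. □

We now introduce the barrier. Given a *level* $c$, the *slack* $s$ of $\sigma$ is defined as follows.

- In *phase I*, $s=c-\phi(\sigma,\cdot)$, with domain $\Omega_1$.
- In *phase II*, the domain is $\Omega$, with $s=-\phi(\sigma,\cdot)$ on $\Omega_1$ and $s=c-f^0(\sigma)$ for $j=0$.

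An unlabeled integral is taken over the domain of $s$, with Lebesgue measure on each copy of $[0,1]$. When $s>0$ everywhere, we set

$$p\triangleq\int\frac1s,\qquad W\triangleq\int\frac1{s^2}.\tag{2.6}$$

Otherwise $p\triangleq\infty$. Part (a) of the next lemma is essentially Lemma 3.2 of [Pol.1].

**Lemma 2.2.** Let $s$ and $z$ be $L$-Lipschitz, with $0<s\le L$, and let $\eta\triangleq1/(30L)$.

(a) $1/s\le5LW$ everywhere.

(b) If $\int z^2/s^3\le\eta^2$, then $|z|\le s/4$ everywhere.

(c) Suppose that $0\le\zeta\le\eta$, that $\int z^2/s^3\le\zeta^2$, and that $e$ is continuous with $|e|\le L\zeta^2/W$. Then $s-z-e\ge s/2$ and

$$\int\frac1{s-z-e}\le\int\frac1s+\int\frac z{s^2}+6L\zeta^2.\tag{2.7}$$

**Proof.** Fix $\omega_0=(j,t_0)$ and let $s_0=s(\omega_0)$. Since $s_0/(2L)\le1/2$, there is an interval in $[0,1]$ of length $s_0/(2L)$ with end point $t_0$.

(a) On this interval $s\le3s_0/2$. Hence $W\ge2/(9Ls_0)$.

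(b) Suppose that $|z(\omega_0)|>s_0/4$. On the subinterval of length $s_0/(8L)$ adjacent to $t_0$, we have $|z|\ge s_0/8$ and $s\le9s_0/8$. Hence

$$\int\frac{z^2}{s^3}\ge\frac{s_0}{8L}\cdot\frac{s_0^2}{64}\cdot\frac{512}{729s_0^3}=\frac1{729L}>\eta^2.$$

(c) By (a), $|e|/s\le5L^2\eta^2\le1/4$. In view of (b), $w=z+e$ satisfies $|w|\le s/2$. Consequently,

$$\frac1{s-w}=\frac1s+\frac w{s^2}+\frac{w^2}{s^2(s-w)}\le\frac1s+\frac{z+|e|}{s^2}+\frac{4z^2+4e^2}{s^3}\le\frac1s+\frac z{s^2}+\frac{4z^2}{s^3}+\frac{2|e|}{s^2}.$$

The integrals of the last two terms add up to at most $4\zeta^2+2L\zeta^2\le6L\zeta^2$. □

In this section we take $P\triangleq p$ and $\kappa\triangleq q+1$. Both will be modified in Section 3.

**Algorithm 2.1.**

*Data:* $\sigma\in\overline G$ and an integer $N_0\ge1$.

*Step 0:* Set $i=0$ and $N=N_0$. Start in phase I with $c=\psi(\sigma)_++1$. If $\psi(\sigma)<0$, one may instead start in phase II with $c=f^0(\sigma)+1$.

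*Step 1:* While $W<\kappa N^2$, lower the level as follows.

- In phase I, replace $c$ by $\max\{0,(c+\psi(\sigma))/2\}$. If the result is $0$, switch to phase II with $c=f^0(\sigma)+1$.
- In phase II, replace $c$ by $(c+f^0(\sigma))/2$.

*Step 2:* Set $\gamma=W^{-1/2}$. Find $\sigma'\in\overline G$ such that $z=\gamma D_\sigma(\sigma')$ and $\rho=s^{-2}+2zs^{-3}$ satisfy

$$\int\Big(\frac z{s^2}+\frac{z^2}{s^3}\Big)\le0,\tag{2.8a}$$

$$\int\rho\,(\gamma D_\sigma(\sigma'')-z)\ge-1,\qquad\forall\sigma''\in\overline G.\tag{2.8b}$$

Set $\delta=(-\int z/s^2)^{1/2}$, and define the trial points $\sigma_\beta=\sigma+\beta\gamma(\sigma'-\sigma)$.

*Step 3:* If $\delta\le1$ and $|z|\le s/4$ everywhere, record $\sigma_i=\sigma$ and the multiplier $\mu_i$ with density $\rho/\int\rho$ on the domain of $s$. Then replace $i$ by $i+1$ and $N$ by $2N$, and go to Step 1.

*Step 4:* Otherwise, find the first $\beta$ in $1,\frac12,\frac14,\dots$ such that $P(\sigma_\beta)\le P(\sigma)-\beta\delta^2/2$. Replace $\sigma$ by $\sigma_\beta$ and go to Step 1. □

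Step 2 asks for an approximate minimizer of the left side of (2.8a). This is a convex problem with linear dynamics, quadratic cost and no state constraints. The Frank-Wolfe method with exact line search, started at $\sigma'=\sigma$, satisfies (2.8a,b) after finitely many Hamiltonian minimizations. Indeed, while (2.8b) fails, each of its iterations reduces this bounded quadratic by a fixed amount.

Let $N_i\triangleq2^iN_0$, and let $P_0$ be the initial value of $P$. Let $T_i$ be the total number of level changes, executions of Step 2, and trial points tested, up to the recording of the $i$-th pair. We state the count in a form which will also serve in Section 3.

**Lemma 2.3.** Suppose that $P-p$ is nonnegative, is independent of the level and the phase, and at most doubles when $N$ is doubled. With $\bar\delta\triangleq\max\{1,\delta\}$, suppose that Step 2 has the following two properties.

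(A) If $\delta\le\eta$, then the test in Step 3 is passed.

(B) If $0<\beta\le\eta/\bar\delta$, then $P(\sigma_\beta)\le P(\sigma)-\beta\delta^2+7L\beta^2\bar\delta^2$.

Then infinitely many pairs are recorded, and

$$T_i\le C(\kappa N_i^2+P_0N_i),\qquad\lim_{i\to\infty}T_i/N_i^2=0.\tag{2.9}$$

**Proof.** We always have $c\le K+1$, and hence $s\le2K+1\le L$.

First consider Step 4. There $\delta>\eta$ by (A), so that $\delta\ge\eta\bar\delta$. Since $\eta\le1/(14L)$, (B) shows that every $\beta\le\eta^3/\bar\delta$ is acceptable. Hence the accepted $\beta$ is at least $\eta^3/(2\bar\delta)$, and $P$ decreases by at least $\eta^5\bar\delta/4$. The number of trial points is at most $1/\beta\le2\bar\delta/\eta^3$, which is at most $8\eta^{-8}$ times the decrease.

Next consider Step 1. A level change lowers $c$ by an amount $\alpha$ not exceeding half the smallest affected slack. Since $1/(s-\alpha)-1/s\le2\alpha/s^2$, it increases $P$ by at most $2\alpha W\le2\alpha\kappa N^2$. The switch of phase adds $1$ more. Except at the switch, $\alpha$ equals half the smallest affected slack, so that $\alpha\ge1/(10L\kappa N^2)$ by Lemma 2.2(a).

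Let *stage $i$* be the part of the computation in which $N=N_i$. Let $\Delta_i$ be the sum of the amounts $\alpha$ in this stage, plus $1$ if the switch occurs in it. The level falls by at most $K+1$ in phase I and by at most $2K+1$ in phase II. Hence

$$\sum_i\Delta_i\le3K+3.\tag{2.10}$$

Stage $i$ contains at most $10L\kappa N_i^2\Delta_i$ level changes, and they increase $P$ by at most $2\kappa N_i^2\Delta_i$. Since $P\ge0$, every stage is finite.

Let $P_i$ be the value of $P$ at the start of stage $i$, and let $E_i$ be the total decrease achieved by Step 4 in that stage. The value of $P$ just before $N$ is doubled is at least $P_{i+1}/2$. Hence $E_i\le P_i-P_{i+1}/2+2\kappa N_i^2\Delta_i$, i.e.,

$$\frac{E_i}{N_i}\le\frac{P_i}{N_i}-\frac{P_{i+1}}{N_{i+1}}+2\kappa N_i\Delta_i.$$

Summing, we obtain $\sum_{l\le i}E_l\le N_i(P_0+2\kappa\sum_{l\le i}N_l\Delta_l)$. Each execution of Step 2 is followed by a trial point or by one of the $i+1\le N_i$ recordings. Therefore

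$$T_i\le CN_i\Big(1+P_0+\kappa\sum_{l\le i}N_l\Delta_l\Big).$$

By (2.10), the sums $\sum_{l\le i}2^{l-i}\Delta_l$ are at most $3K+3$ and tend to zero. This proves (2.9). □

**Theorem 2.1.** Suppose that Assumption 2.1 holds. Then Algorithm 2.1 records an infinite sequence which satisfies (2.9) and

$$R(\sigma_i,\mu_i)\le7/N_i.\tag{2.11}$$

In particular, for $0<\varepsilon\le1/N_0$, a pair with $R\le\varepsilon$ is recorded with $T_i\le C((q+1)\varepsilon^{-2}+P_0\varepsilon^{-1})$. For a start in phase I, $P_0\le q$.

**Proof.** In Step 2 we have $\gamma\le1$, so that $z$ is $L$-Lipschitz. By (2.8a), $\int z^2/s^3\le\delta^2$. Hence (A) follows from Lemma 2.2(b). By (2.5), the slack of $\sigma_\beta$ is $s-\beta z-e$, with $|e|\le L\beta^2/W$. Hence (B) follows from Lemma 2.2(c), applied to $\beta z$ with $\zeta=\beta\bar\delta$. Thus Lemma 2.3 applies.

When a pair is recorded, $\frac12s^{-2}\le\rho\le\frac32s^{-2}$. Hence $\mu_i\in M$ and $\int\rho\ge W/2$. Moreover, $a\le s$ on the domain of $s$, because $c>\psi(\sigma)_+$ in phase I and $\psi(\sigma)<0$ in phase II. By the Cauchy-Schwarz inequality,

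$$\int_\Omega a\,d\mu_i\le\frac{3p}W\le3\sqrt{\frac{q+1}W}\le\frac3{N_i}.\tag{2.12}$$

Next, by (2.8b), for every $\sigma''\in\overline G$,

$$-\gamma\int\rho D_\sigma(\sigma'')\le1-\int\rho z=1+\delta^2-2\int\frac{z^2}{s^3}\le2.$$

We divide by $\gamma\int\rho\ge\sqrt W/2$. By Lemma 2.1(b), the second term of (2.4a) is at most $4/N_i$, which proves (2.11).

The first $N_i\ge7/\varepsilon$ is at most $14/\varepsilon$, which gives the bound in terms of $\varepsilon$. Finally, $s\ge1$ at a start in phase I. □

Since $G$ is dense in $\overline G$, Lemma 2.1(c) allows us to replace $\sigma_i$ by an ordinary control with $R\le8/N_i$, which is strictly feasible if $\sigma_i$ is.

**Corollary 2.1.** Suppose that Assumption 2.1 holds.

(i) The sequence $(\sigma_i,\mu_i)$ has accumulation points, and $R=0$ at each of them.

(ii) In phase I, $\mu_i^0=0$. In phase II, all the iterates satisfy $\psi<0$.

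(iii) Suppose, in addition, that $\mu^0>0$ at every zero of $R$ in $\overline G\times M$. Then phase II is reached after finitely many steps, and $\liminf\mu_i^0>0$.

**Proof.** Part (i) follows from compactness, (2.11) and Lemma 2.1(c). Part (ii) holds by construction. If $\liminf\mu_i^0=0$, then some accumulation point is a zero of $R$ with $\mu^0=0$. In view of (ii), this proves (iii). □

## 3. A Method of Centers with One Riccati Recursion per Step

The subproblems of Algorithm 2.1 still contain the control constraint. We now remove it, under the smoothness and convexity hypotheses of [Pol.1].

**Assumption 3.1.** The set $U$ is convex with nonempty interior, and $h$ has a locally Lipschitz derivative with respect to $(x,u)$. □

The interior condition can be met by passing to the affine hull of $U$. From now on, $K$ also bounds $\operatorname{diam}U$, $\|h_u\|$ and the Lipschitz constant of $(h_x,h_u)$ on $X\times U$.

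Let $b$ be a $\nu$-self-concordant barrier for $U$, with $\nu\ge1$ and $\min b=0$. One with $\nu\le m$ always exists [Lee.1]. If $U$ is described by $\nu$ affine or convex quadratic inequalities, strictly satisfied in its interior, the logarithmic barrier will do.

For $v\in\operatorname{int}U$, let $\|d\|_v^2\triangleq\langle\nabla^2b(v)d,d\rangle$. We need the following facts [Nes.1, Sections 4.1, 4.2]. If $\|d\|_v\le1/2$, then $v+d\in\operatorname{int}U$ and

$$b(v+d)\le b(v)+\langle\nabla b(v),d\rangle+\|d\|_v^2.\tag{3.1a}$$

For $w'\in\operatorname{int}U$ and $w\in U$,

$$\langle\nabla b(w')-\nabla b(v),w'-v\rangle\ge\frac{\|w'-v\|_v^2}{1+\|w'-v\|_v},\qquad\langle\nabla b(w'),w-w'\rangle\le\nu.\tag{3.1b}$$

For $u\in G$ and $x=x^u$, the differential of $\phi$ in the direction $d$ is $d\phi(u;d)(\omega)=\langle\nabla g^j(x(\tau(\omega))),y(\tau(\omega))\rangle$, where

$$\dot y=h_x(x,u)y+h_u(x,u)d,\qquad y(0)=0.\tag{3.2}$$

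We define the *Fritz John residual* $r(\sigma,\mu)$ by (2.4a), with $\Gamma(x,\lambda,v)$ replaced by $\max_{w\in U}\langle\lambda,h_u(x,v)(v-w)\rangle$. It is continuous by Lemma 2.1(c). For $u\in G$, the computation in Lemma 2.1(b) gives

$$r(u,\mu)=\int_\Omega a\,d\mu+\max_{v\in G}\Big\{-\int_\Omega d\phi(u;v-u)\,d\mu\Big\}.\tag{3.3}$$

In our notation, the optimality function of [Pol.1] is

$$\theta(u)=\min_{v\in G}\Big\{\tfrac12\|v-u\|_2^2+\max_\Omega\,[d\phi(u;v-u)-a(u,\cdot)]\Big\}.$$

Since $a\ge0$ and a maximum dominates an average,

$$-r(u,\mu)\le\theta(u)\le0,\qquad\forall\mu\in M.\tag{3.4}$$

Divide $[0,1]$ into $N$ equal cells. Let $H_N$ be the space of functions $d$ with a constant value $d_k\in\mathbb R^m$ on the $k$-th cell, and let $\Pi_N$ be the operator of averaging over each cell. For $u\in H_N$ with values in $\operatorname{int}U$, we redefine

$$P(u)\triangleq p(u)+\sum_{k=1}^Nb(u_k),\qquad\kappa\triangleq q+\nu.\tag{3.5}$$

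For other $u\in H_N$ we set $P(u)\triangleq\infty$. When $P(u)<\infty$, $d\in H_N$ and $z=d\phi(u;d)$, let

$$dP(u;d)\triangleq\int\frac z{s^2}+\sum_k\langle\nabla b(u_k),d_k\rangle,\tag{3.6a}$$

$$Q(d)\triangleq2\int\frac{z^2}{s^3}+W\|d\|_2^2+\sum_k\|d_k\|_{u_k}^2.\tag{3.6b}$$

**Algorithm 3.1.**

*Data:* An integer $N_0\ge1$ and $u\in H_{N_0}$ with values in $\operatorname{int}U$.

*Steps 0, 1:* As in Algorithm 2.1, with $u$ in place of $\sigma$ and with (3.5).

*Step 2:* Compute

$$d=\operatorname*{argmin}_{d'\in H_N}\{dP(u;d')+\tfrac12Q(d')\}.\tag{3.7}$$

Set $z=d\phi(u;d)$, $\rho=s^{-2}+2zs^{-3}$ and $\delta=Q(d)^{1/2}$. Define the trial points $u_\beta=u+\beta d$.

*Steps 3, 4:* As in Algorithm 2.1. The recorded pairs are denoted by $(u^i,\mu_i)$. □

Problem (3.7) has the linear dynamics (3.2), a convex quadratic cost which is positive definite in the control, and no inequality constraints. Integration over the cells turns it into an $N$-stage discrete-time linear-quadratic problem. It is therefore solved by one backward Riccati recursion and one forward pass.

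The analysis requires two more lemmas. The first shows that the mesh need not resolve the multiplier, however concentrated the latter becomes.

**Lemma 3.1.** The constant $L$ can be enlarged, still depending only on $K$, so that the following hold for all $u,v\in G$.

(a) $d\phi(u;v-u)$ is $L$-Lipschitz, and $|\phi(v,\cdot)-\phi(u,\cdot)-d\phi(u;v-u)|\le L\|v-u\|_2^2$.

(b) If $u\in H_N$, then $|d\phi(u;v-\Pi_Nv)|\le L/N$.

**Proof.** (a) Since $\|v-u\|_\infty\le K$, the solution $y$ of (3.2) with $d=v-u$ and its derivative are bounded by $C$. This gives the Lipschitz bound. Also $\|x^v-x^u\|_\infty\le C\|v-u\|_2$. Hence $\xi=x^v-x^u-y$ satisfies

$$\|\dot\xi(t)\|\le K\|\xi(t)\|+C\big(\|v-u\|_2^2+\|v(t)-u(t)\|^2\big).$$

Gronwall's inequality and an expansion of $g^j$ give the remainder estimate.

(b) Let $e=v-\Pi_Nv$ and $\tau=\tau(\omega)$. Then

$$d\phi(u;e)(\omega)=\int_0^\tau\langle h_u(x(t),u(t))^T\Phi^u(\tau,t)^T\nabla g^j(x(\tau)),e(t)\rangle\,dt.$$

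The kernel is bounded by $C$. It is $C$-Lipschitz on each cell contained in $[0,\tau]$, because $u$ is constant there. Since $e$ has zero mean on each cell and $\|e\|_\infty\le K$, each such cell contributes at most $C/N^2$ in absolute value. The remaining partial cell contributes at most $C/N$. □

From here on, $\eta$ is defined with this enlarged $L$.

**Lemma 3.2.** If $v\in\operatorname{int}U$, $w\in U$ and $\|d\|_v\le1$, then

$$\langle\nabla b(v)+\nabla^2b(v)d,w-v\rangle\le4\nu.$$

**Proof.** Let $\ell=\|w-v\|_v$. Applying (3.1b) with $w'=(v+w)/2$, we obtain

$$\langle\nabla b(v),w-v\rangle+\frac{\ell^2}{2+\ell}\le\langle\nabla b(w'),w-v\rangle\le2\nu.$$

Now $\ell^2/(2+\ell)\ge\ell-2$ and $\langle\nabla^2b(v)d,w-v\rangle\le\ell$. Hence the expression to be estimated is at most $2\nu+2\le4\nu$. □

**Theorem 3.1.** Suppose that Assumptions 2.1 and 3.1 hold. Then Algorithm 3.1 records an infinite sequence which satisfies (2.9) and

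$$|\theta(u^i)|\le r(u^i,\mu_i)\le6L/N_i.\tag{3.8}$$

In particular, for $0<\varepsilon\le1/N_0$, a pair with $r\le\varepsilon$ is recorded after at most

$$C\big((q+\nu)\varepsilon^{-2}+P_0\varepsilon^{-1}\big)\tag{3.9}$$

Riccati recursions, trial points and level changes, on meshes of at most $C/\varepsilon$ cells. For a fixed problem and starting point, the count is $o(\varepsilon^{-2})$. For a start in phase I from the constant control minimizing $b$, we have $P_0\le q$.

**Proof.** The term $\sum_kb(u_k)$ is nonnegative, is independent of the level and the phase, and doubles when the cells are halved. The minimizer in (3.7) satisfies $dP(u;d)=-\delta^2$. We check the remaining hypotheses of Lemma 2.3.

If $\delta\le\eta$, then $\|d_k\|_{u_k}\le1/2$ for all $k$, so that $u+d\in G$. By Lemma 3.1(a), $z$ is $L$-Lipschitz. Since $\int z^2/s^3\le\eta^2$, Lemma 2.2(b) gives (A).

Now let $0<\beta\le\eta/\bar\delta$ and $\zeta=\beta\delta\le\eta$. As before, $u_\beta$ has values in $\operatorname{int}U$, $\beta z$ is $L$-Lipschitz, and $\int(\beta z)^2/s^3\le\zeta^2$. The slack of $u_\beta$ is $s-\beta z-e$, where

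$$|e|\le L\beta^2\|d\|_2^2\le L\zeta^2/W.$$

By (2.7) and (3.1a),

$$P(u_\beta)\le P(u)+\beta\,dP(u;d)+6L\zeta^2+\zeta^2,$$

which gives (B). Thus Lemma 2.3 applies.

Consider a recorded pair $(u,\mu)$. As in Theorem 2.1, $\int\rho\ge W/2$, and (2.12) holds because $\kappa\ge q+1$. Let $v\in G$ and $w=\Pi_Nv$. By convexity, $w\in G\cap H_N$. The derivative of the cost in (3.7) at $d$, in the direction $w-u$, vanishes. Hence

$$-\int\rho\,d\phi(u;w-u)=W\langle d,w-u\rangle_2+\sum_k\langle\nabla b(u_k)+\nabla^2b(u_k)d_k,w_k-u_k\rangle.\tag{3.10}$$

Since $\delta\le1$, we have $\|d\|_2\le W^{-1/2}$ and $\|d_k\|_{u_k}\le1$. By Lemma 3.2, the right side of (3.10) is at most $K\sqrt W+4\nu N$. We divide by $\int\rho$ and use Lemma 3.1(b) and $W\ge(q+\nu)N^2$, to obtain

$$-\int_\Omega d\phi(u;v-u)\,d\mu\le\frac{2K}{\sqrt W}+\frac{8\nu N}W+\frac LN\le\frac{2K+8+L}N.$$

Since $L\ge2K+1\ge3$, it follows from (2.12) and (3.3) that $r(u,\mu)\le6L/N$. Together with (3.4), this proves (3.8).

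The first $N_i\ge6L/\varepsilon$ is at most $12L/\varepsilon$, so the counts follow from (2.9). The bound on $P_0$ holds because $\min b=0$. □

The accuracy in (3.8) refers to the original problem: the maximum in (3.3) is over all measurable controls, and the state constraints are imposed at all times.

**Theorem 3.2.** Suppose that Assumptions 2.1 and 3.1 hold.

(i) All the conclusions of Corollary 2.1 hold for Algorithm 3.1, with $r$ in place of $R$.

(ii) Every $L_2$ accumulation point $\hat u\in G$ of $\{u^i\}$ satisfies $\theta(\hat u)=0$.

(iii) Such a point satisfies $\psi(\hat u)\le0$ if phase II is reached, or if $\theta(u)<0$ for all $u\in G$ with $\psi(u)>0$.

**Proof.** The proof of Corollary 2.1 gives (i). Convergence in $L_2$ implies convergence in $\overline G$. Hence, by compactness of $M$, there is a $\hat\mu$ with $r(\hat u,\hat\mu)=0$, and (3.4) gives (ii). Part (iii) follows from the continuity of $\psi$ in the first case, and from (ii) in the second. □

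Parts (ii) and (iii) give, for the modified method, the conclusion of [Pol.1, Theorem 3.2(ii)]. Of the qualification hypotheses of that paper, only Assumption 3.1(b) is used, and only for feasibility. The jamming alternative of that theorem cannot occur. Under the normality condition of Corollary 2.1(iii), imposed on $r$, the multipliers $\mu_i/\mu_i^0$ are eventually defined and bounded. The Karush-Kuhn-Tucker conditions then hold with error $O(1/N_i)$ at strictly feasible controls.

## 4. Two Special Cases

For many systems the conclusion of Theorem 2.1 can be reached with the steps of Algorithm 3.1. Suppose that Assumption 2.1 holds and that

$$h(x,v)=h_0(x)+h_1(x)\chi(v),\tag{4.1}$$

where $h_0$ and the matrix $h_1$ have locally Lipschitz derivatives, and $\chi:U\to\mathbb R^{m'}$ is continuous. This covers switched systems and smooth dynamics which are polynomial in the control. Let $V$ be the convex hull of $\chi(U)$, considered in its affine hull, and let $b$ be a $\nu$-self-concordant barrier for $V$.

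**Corollary 4.1.** Under these hypotheses, apply Algorithm 3.1 to the dynamics $\dot x=h_0(x)+h_1(x)w$, $w(t)\in V$. For $0<\varepsilon\le1/N_0$, it yields within the count (3.9) a pair in $\overline G\times M$ with $R\le\varepsilon$ for the original problem.

**Proof.** The trajectories of the new system are relaxed trajectories of (4.1), so they lie in $X$ and Theorem 3.1 applies. Write each value of a recorded control $w$ as a convex combination of points of $\chi(U)$. This defines a relaxed control $\sigma$ with the same trajectory and costate. Since the new dynamics are affine in $w$, and a linear function has the same minimum on $V$ as on $\chi(U)$, we have $R(\sigma,\mu)=r(w,\mu)$. □

The second case is that of equality constraints. Writing $g=0$ as two inequalities makes the Fritz John conditions trivial, because the two multipliers can cancel. Instead, replace each equality by the pair $\pm g-\varepsilon\le0$, with $0<\varepsilon\le1$. This increases $K$ by at most $1$. Hence, from the phase I starts described in Theorems 2.1 and 3.1, a residual of at most $\varepsilon/2$ is reached in $O(\varepsilon^{-2})$ steps. If phase II has been reached, then $|g|<\varepsilon$. In either phase the multiplier is nontrivial, in the following sense.

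**Corollary 4.2.** Suppose that $(\sigma,\mu)$ has residual $R$ or $r$ at most $\varepsilon/2$ for the modified problem. For each pair of constraints, subtract from both components of $\mu$ their common part, i.e., their minimum as measures on $[0,1]$. Then the costate is unchanged, and the remaining total mass is at least $1/2$.

**Proof.** The common parts cancel in (2.3). At each $t$, the two values of $a$ belonging to a pair add up to at least $2\varepsilon$. Hence the total mass $m_0$ of the common parts satisfies $2\varepsilon m_0\le\int_\Omega a\,d\mu\le\varepsilon/2$. The mass removed is $2m_0\le1/2$. □

## 5. A Lower Bound

Both algorithms evaluate $g^0$ and $\nabla g^0$ only at the final states of the initial and trial points. Hence Theorems 2.1 and 3.1 bound the number of these evaluations by a constant times $\varepsilon^{-2}$, independently of $n$ and $m$ for fixed $K$, $q$, $\nu$ and $P_0$. We show that this order cannot be improved. The construction is that of Carmon, Duchi, Hinder and Sidford [Car.1], adapted to a bounded control set and to our residuals.

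Consider the problems with

$$\dot x=u,\qquad x_0=0,\qquad U=\{v\in\mathbb R^n\mid\|v\|\le3\},\qquad q=1,\qquad g^1\equiv-1.\tag{5.1}$$

For these $R=r$, and one may take $\nu=1$.

**Theorem 5.1.** There is an absolute constant $K_0$ with the following property. Let $0<\varepsilon<1$, $k=\lceil\varepsilon^{-2}\rceil-1$ and $n=2k$. Consider a deterministic method which learns about $g^0$ only by evaluating it and its derivatives at fewer than $k$ points, and then returns $(\sigma,\mu)$. Then there is a smooth $g^0$ for which (5.1) satisfies Assumptions 2.1 and 3.1 with $K=K_0$, and $r(\sigma,\mu)>\varepsilon$.

**Proof.** Fix smooth nondecreasing functions $\Psi:\mathbb R\to[0,1]$ and $\Lambda:\mathbb R\to[0,4]$ such that $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, $\Lambda'=1$ on $[-1,1]$, and $\Lambda'=0$ outside $(-2,2)$. For $y\in\mathbb R^k$, with $y_0\triangleq1$, let

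$$F(y)\triangleq\sum_{l=1}^k\big[\Psi(-y_{l-1})\Lambda(-y_l)-\Psi(y_{l-1})\Lambda(y_l)\big].\tag{5.2}$$

Every term of $\partial F/\partial y_l$ is nonpositive and vanishes when $|y_l|\ge2$. Hence

$$|\langle\nabla F(y),y\rangle|\le2\sqrt k\,\|\nabla F(y)\|.\tag{5.3}$$

If $y_k=0$, let $l$ be the first index with $|y_l|<1$. Then $|y_{l-1}|\ge1$, so that $\partial F/\partial y_l\le-1$ and $\|\nabla F(y)\|\ge1$.

For a matrix $E$ with orthonormal columns $e_1,\dots,e_k\in\mathbb R^n$, let $g^0(x)\triangleq k^{-1}F(\sqrt k\,E^Tx)$. The terms of (5.2) and the partial derivatives of $F$ are bounded, and its Hessian is tridiagonal with bounded entries. Hence $g^0$, its gradient and its Hessian are bounded by an absolute constant. This determines $K_0$.

We choose $E$ as the method runs. When it asks about its $l$-th point $\xi_l$, choose a unit vector $e_l$ orthogonal to $\xi_1,\dots,\xi_l,e_1,\dots,e_{l-1}$, and answer using only the first $l$ terms of (5.2). When the method stops, treat $x=x^\sigma(1)$ as each of the remaining points up to $\xi_k$. Since $e_l,\dots,e_k$ are orthogonal to $\xi_l$, the omitted terms vanish near $\xi_l$. Thus all the answers are correct for the final $g^0$.

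Since $\langle e_k,x\rangle=0$, we have $\|\nabla g^0(x)\|\ge k^{-1/2}$. By (5.3), $|\langle\nabla g^0(x),x\rangle|\le2\|\nabla g^0(x)\|$. The costate is the constant $\mu^0\nabla g^0(x)$. Therefore

$$r(\sigma,\mu)=(1-\mu^0)+\mu^0\big(\langle\nabla g^0(x),x\rangle+3\|\nabla g^0(x)\|\big)\ge k^{-1/2}>\varepsilon.\qquad\square$$

## 6. Conclusion

For smooth data, bounded trajectories and a compact convex control set, a method of centers built on the barrier of [Pol.1] reaches Fritz John residual $\varepsilon$ in $O(\varepsilon^{-2})$ Riccati recursions. The constant involves no constraint qualification and no bound on Lagrange multipliers. With subproblems that retain the control constraint, the same order holds for Pontryagin's principle and any compact control set.

The bounds count subproblems and evaluations, not arithmetic operations; each Riccati recursion has $O(1/\varepsilon)$ stages. Without a further hypothesis, such as those in Theorem 3.2, the method may approach an infeasible stationary point of the constraint violation. The lower bound lets the dimension grow as $\varepsilon\to0$, and the best order in a fixed dimension is not determined here.
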